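\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Annealed iPiano: Inertia Finds Global Minima of Dissipative Analytic Functions without Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

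\begin{abstract}
Ochs, Chen, Brox and Pock observed that inertia often carries their algorithm iPiano past spurious stationary points. We show that it can be made to find the global minimum. Let the objective be dissipative at infinity and the sum of two real analytic functions with Lipschitz gradients, one of them convex. We keep the update formula of iPiano and draw the starting point and direction at random. After that, only its two scalar parameters are random. The step size tends to zero. Once per epoch the inertial parameter, which may then exceed one, resets the speed according to a temperature $T_k$. No noise vector is ever added. For $T_k=c/\log(k+1)$, the expected function value converges to the global minimum if $c$ is larger than Hajek's critical depth. If $c$ is smaller and the starting density is positive, it does not. This is the threshold of simulated annealing with isotropic noise. A single slower schedule works for all such objectives. We assume neither non-degeneracy nor ergodicity. The result becomes false if ``analytic'' is replaced by $C^\infty$.
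\end{abstract}

\noindent\textbf{Key words.} global optimization, Heavy-ball method, inertial forward-backward splitting, simulated annealing, real analytic functions

\section{Introduction}

Inertia is added to gradient methods for two reasons. One is speed. The other is the hope that a heavy ball rolls through poor local minima and comes to rest in a good one. The first effect has a large theory, and the second has much less.

Ochs, Chen, Brox and Pock \cite{OCBP} minimize $h=f+g$, with $f$ smooth and $g$ convex, by the algorithm \emph{iPiano},
\begin{equation}\label{eq:ipiano}
x^{n+1}=(I+\alpha_n\partial g)^{-1}\bigl(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\bigr).
\end{equation}
For $g=0$ this is Polyak's Heavy-ball method \cite{Polyak}. Under the Kurdyka--{\L}ojasiewicz property and suitable step size rules, they prove convergence to a critical point. They also show experimentally that inertia can overcome spurious stationary points \cite[Section 5.1]{OCBP}, and they stress that they have no guarantee for this. We ask whether a rule for the two scalars $\alpha_n,\beta_n$, which knows nothing about the location of the minima, can provide one.

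There is reason for doubt. Simulated annealing succeeds because its noise points in every direction. For $g=0$, a step of \eqref{eq:ipiano} lies in the plane spanned by the gradient and the previous step, whatever the parameters. The iterates can be confined to a lower-dimensional set forever, and for some $C^\infty$ objectives that set misses all global minimizers (Section~\ref{sec:examples}). We prove that for analytic objectives such confinement does no harm.

\paragraph{Contributions}
Assume that $f$ and $g$ are real analytic with Lipschitz gradients, that $g$ is convex, and that $h$ is dissipative (Subsection~\ref{sec:problem}). We start from a random point and direction and run \eqref{eq:ipiano} in epochs, with step sizes that tend to zero. In the first step of epoch $k$, the inertial parameter resets the speed to a random value of order $\sqrt{T_k}$ and keeps the direction. All other steps obey the constant step size rule of \cite{OCBP}. Let $d^*$ be the largest height that must be climbed to get from any point to a global minimizer.
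\begin{itemize}
\item If $T_k=c/\log(k+1)$ with $c>d^*$, then $\E\,h(x^n)\to\min h$. The schedule $T_k=1/\sqrt{\log(k+1)}$ achieves this for every such $h$ (Theorem~\ref{thm:main}).
\item If $c<d^*$ and the starting density is positive, the iterates are trapped away from the global minimizers with positive probability (Theorem~\ref{thm:sharp}).
\end{itemize}
On this class, two random scalars per epoch therefore give the same cooling threshold as full noise. Critical points may be degenerate or non-isolated, and $h$ may have any symmetries.

The proof has two main ideas. The first is geometric. Scalar controls can turn the velocity at $x$ to any direction in a certain subspace, a non-linear analogue of the Krylov space. This subspace may be small. By analytic continuation of a Hamilton--Jacobi equation, for almost every $x$ it nevertheless contains the initial direction of an almost lowest path to a global minimizer. The second is an abstract annealing theorem that needs no mixing. It shows that concentrating near the exceptional points costs too much entropy.

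The result concerns what inertia can achieve, and we make no claim of efficiency. Cooling is logarithmic, and epoch $k$ takes $2k^2$ iterations. Non-smooth $g$ and the case $c=d^*$ are not covered.

\section{Related Work}

\paragraph{Global search with inertial forces}
Using a moving mass to explore several minima is an old idea; see Griewank \cite{Griewank} and Attouch, Goudou and Redont \cite{AGR}. The randomly initialized Heavy-ball method avoids strict saddle points \cite{OW}, but it may stop at any local minimum. Energy conserving descent uses random rotations of the momentum, and its hitting times in dimension one are analyzed in \cite{SWHB}. He and Zhang \cite{HZ} randomize only the parameters of the Heavy-ball method, as we do, in order to improve its rate on convex problems.

\paragraph{Simulated annealing}
Hajek \cite{Hajek} identified $d^*$ as the cooling threshold on finite state spaces. Analogous results for diffusions are in \cite{CHS,HKS,Miclo}, and discrete algorithms with vanishing steps are treated in \cite{GM}. The closest results to ours are those of Monmarch\'e \cite{Mon} and of Journel and Monmarch\'e \cite{JM}, who obtain the threshold for the Heavy-ball equation with isotropic noise on the velocity. Degenerate noise satisfying H\"ormander's condition is studied in \cite{BHT}. That condition can fail at every point in our setting. We borrow the use of free energy from Miclo \cite{Miclo} and the comparison of masses along paths from Holley and Stroock \cite{HS}.

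\paragraph{Thermostats and control}
Our reset is the simplest form of the stochastic velocity rescaling of Bussi, Donadio and Parrinello \cite{BDP}. Random durations of the flow are used in \cite{BS}. Ergodicity of a related scalar thermostat is proved in \cite{LNT} for harmonic systems under a non-resonance condition. Lemma~\ref{lem:kick} is a saturation argument in the style of Agrachev and Sarychev \cite{AS}. Its device for generating $\norm{\nabla\phi}^2$ from $\phi$ is used for Schr\"odinger equations by Duca and Nersesyan \cite{DN}.

\section{An abstract annealing result}\label{sec:abstract}

\subsection{Preliminaries}

In this section $h\colon\R^N\to\R$ is a $C^2$ function with Lipschitz gradient, at least quadratic growth, and $\min h=0$. A \emph{state} is a pair $z=(x,v)\in\R^{2N}$, and its \emph{energy} is
\[
H(x,v):=h(x)+\tfrac12\norm v^2 .
\]
The flow $\Phi_t$ of $\dot x=v$, $\dot v=-\nabla h(x)$ preserves $H$ and is Lipschitz continuous, uniformly for $|t|\le1$. For $\theta>0$ we write $S_\theta(x,v):=(x,\theta v)$. The letter $C$ denotes constants that may change from line to line.

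\begin{definition}[word]
A \emph{word} of \emph{length} $n$ is a composition
\[
w=S_{\theta_n}\circ\Phi_{\tau_n}\circ S_{\theta_{n-1}}\circ\dots\circ\Phi_{\tau_1}\circ S_{\theta_0},\qquad |\tau_i|\le\tfrac1{16}.
\]
Its \emph{cost} is $\prod_i\max(\theta_i,1/\theta_i)$. The \emph{itinerary} of $z$ under $w$ consists of $z$ and its successive images under these $2n+1$ maps.
\end{definition}

When words are concatenated, adjacent scalings are merged. Lengths then add, and costs at most multiply. Words are only a tool for the proofs, and negative times $\tau_i$ are allowed.

\begin{definition}[reset]
A \emph{reset} at inverse temperature $b>0$ replaces $(x,v)$, $v\ne0$, by $(x,b^{-1/2}\chi\,v/\norm v)$. Here $\chi$ is an independent scalar with the chi distribution with $N$ degrees of freedom.
\end{definition}

Polar coordinates in $v$ show that the reset preserves the finite measure $e^{-bH}dz$. They also show that it turns every probability density into a density $p$ with
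\begin{equation}\label{eq:scale}
(pe^{bH})\circ S_\theta=pe^{bH}\qquad\text{for all }\theta>0 .
\end{equation}

For probability densities let $\Ent(p):=\int p\log p$ and $\Ent(p|q):=\int p\log(p/q)$. We use three standard facts. First, $\Ent(p|q)$ does not increase when one Markov kernel is applied to both arguments. The other two are
\begin{gather}
\int\phi\,p\le\Ent(p)+\log\int e^\phi\qquad\text{for every $p$-integrable }\phi,\label{eq:gibbs}\\
\norm{\sqrt p-\sqrt q}_{L^2}^2\le\Ent(p|q).\label{eq:hell}
\end{gather}

\subsection{Annealing without ergodicity}\label{sec:chain}

Let $J:=[\frac18,\frac14]$. For $k\ge1$ and $t\in J$, let $\Psi_{k,t}$ be a diffeomorphism of $\R^{2N}$ that is $C^1$ in $(t,z)$. Let $(b_k)$ be positive and non-decreasing.

We define a Markov chain $Z_k=(X_k,V_k)$. The point $X_1$ has a bounded density and a finite second moment, and $V_1$ is an independent centered Gaussian with covariance $b_1^{-1}I$. The state $Z_{k+1}$ arises from $\Psi_{k,t_k}(Z_k)$ by a reset at $b_{k+1}$, where the $t_k$ are independent and uniform on $J$. For a number $d\ge0$ we consider three conditions.

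\begin{enumerate}
\item[(H1)] \emph{Descent.} We have $H\circ\Psi_{k,t}\le H$. There are $\lambda\in(0,1)$ and $E_1>0$ such that $(x',v')=\Psi_{k,t}(x,v)$ always satisfies
\[
h(x')-E_1\le(1-\lambda)(h(x)-E_1)+3\norm v^2 .
\]
\item[(H2)] \emph{Consistency.} We have $|\det D\Psi_{k,t}^{-1}|\le e^{N/k^2}$. On every bounded set, $\norm{\Psi_{k,t}^{\pm1}-\Phi_{\pm t}}\le Ck^{-2}$ for all $k$ and $t$.
\item[(H3)] \emph{Steering.} There is a continuous $D\colon\R^N\to[0,\infty)$ such that for all $E_0,\eps>0$ there are $a,\Lambda>0$ with the following properties for every $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] $\vol\{(x,v):H(x,v)\le E_0,\ D(x)<\eta\}\le\Lambda\eta^a$.
\item[(b)] If $z=(x,v)$ has $H(z)\le E_0$ and $D(x)\ge\eta$, then there is a word of length at most $\Lambda$ and cost at most $\Lambda\eta^{-\Lambda}$ under which the itinerary of $z$ stays in $\{H\le H(z)+d+\eps\}$ and ends in $\{H\le\eps\}$.
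\end{enumerate}
\end{enumerate}
The cooling has to satisfy, for some $c>d$,
\begin{equation}\label{eq:cool}
b_k\to\infty\qquad\text{and}\qquad 0\le b_{k+1}-b_k\le Ce^{-cb_k}.
\end{equation}
The increments of $e^{cb_k}$ are then bounded, so $e^{cb_k}\le Ck$.

We assume H1--H3 and \eqref{eq:cool} for the rest of this section and put $E_0:=2E_1$. Let $\mu_k$ be the law of $Z_k$ and $p_k$ its density. Let $p_{k,t}$ be the density of $\Psi_{k,t}(Z_k)$ and $q_k$ the average of $p_{k,t}$ over $t\in J$. The mean energy, the free energy and the entropy production are
\[
e_k:=\E\,H(Z_k),\qquad F_k:=\Ent(p_k)+b_ke_k,\qquad G_k:=\frac1{|J|}\int_J\Ent(p_{k,t}|q_k)\,dt .
\]

\begin{lemma}\label{lem:tail}
The sequence $(e_k)$ is bounded, and $\int_{\{H>E_0\}}H\,d\mu_k\to0$.
\end{lemma}
\begin{proof}
By H1, the finite numbers $u_k:=\E(h(X_k)-E_1)_+$ satisfy $u_{k+1}\le(1-\lambda)u_k+3N/b_k$. Hence $u_k\to0$. Since $\E\norm{V_k}^2=N/b_k\to0$, also $\E(H(Z_k)-E_1)_+\to0$. Finally, $H\le2(H-E_1)$ on $\{H>E_0\}$.
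\end{proof}

\begin{lemma}\label{lem:free}
All $F_k$ and $G_k$ are finite, and
\begin{equation}\label{eq:free}
F_{k+1}\le F_k-G_k+Nk^{-2}+(b_{k+1}-b_k)e_k .
\end{equation}
\end{lemma}
\begin{proof}
All densities involved have finite mean energy, so their entropies are bounded below by \eqref{eq:gibbs} with $\phi=-H$. As $p_1$ is bounded, $F_1$ is finite. Suppose that $F_k$ is finite. The change of variables formula and H2 give $\Ent(p_{k,t})\le\Ent(p_k)+Nk^{-2}$. The average of the left side over $t$ equals $\Ent(q_k)+G_k$. By H1, $\int Hq_k\le e_k$. The reset does not increase the entropy relative to the normalization of $e^{-b_{k+1}H}$, which means
\[
F_{k+1}\le\Ent(q_k)+b_{k+1}\int Hq_k .
\]
These estimates combine to \eqref{eq:free}.
\end{proof}

If little entropy is produced, then $\mu_k$ is almost invariant under an approximate flow, in both directions of time.

\begin{lemma}\label{lem:inv}
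For every $k$ and $|\tau|\le\frac1{16}$ there is a diffeomorphism $\Theta_{k,\tau}$ such that
\[
\sqrt{\mu_k(B)}\le\sqrt{\mu_k(\Theta_{k,\tau}B)}+4\sqrt{G_k}
\]
for all Borel sets $B$. On bounded sets, $\norm{\Theta_{k,\tau}-\Phi_\tau}\le Ck^{-2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:hell}, the average of $\norm{\sqrt{p_{k,t}}-\sqrt{q_k}}_{L^2}$ over $J$ is at most $\sqrt{G_k}$. The $t\in J$ with $t+\tau\in J$ fill at least half of $J$. By the triangle inequality, one of them satisfies $\norm{\sqrt{p_{k,t+\tau}}-\sqrt{p_{k,t}}}_{L^2}\le4\sqrt{G_k}$. Put $\Theta_{k,\tau}:=\Psi_{k,t}^{-1}\circ\Psi_{k,t+\tau}$. The integrals of $p_{k,t+\tau}$ and $p_{k,t}$ over $\Psi_{k,t+\tau}B$ are $\mu_k(B)$ and $\mu_k(\Theta_{k,\tau}B)$. The triangle inequality in $L^2$ of this set gives the first claim, and H2 gives the second.
\end{proof}

Fix $\eps>0$ with $d+2\eps<c$, and take $a,\Lambda$ from H3. Put
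\[
\kappa:=\frac{\eps}{6N(\Lambda+1)},\qquad \eta_k:=e^{-\kappa b_k}.
\]
We split $\{2\eps\le H\le E_0\}$ into the good part $\mathcal G_k$, where $D(x)\ge\eta_k$, and the bad part $\mathcal B_k$, where $D(x)<\eta_k$.

\begin{lemma}\label{lem:good}
For all large $k$,
\[
\mu_k(\mathcal G_k)\le Ce^{-\eps b_k/2}+Ce^{(d+2\eps)b_k}G_k .
\]
\end{lemma}
\begin{proof}
We drop the index $k$ from $\mu,b,\eta,G$ and set $r:=\eta^{\Lambda+1}$. Since $\kappa(\Lambda+1)<c$ and $e^{cb}\le Ck$, we have $k^{-2}\le Cr$.

Let $z\in\mathcal G_k$, let $w$ be the word from H3(b), and let $z=z_0,\dots,z_{2n+1}$ be the itinerary. Replace each $\Phi_\tau$ in $w$ by $\Theta_{k,\tau}$. Let $B_0$ be the ball of radius $r$ around $z$, and let $B_1,\dots,B_{2n+1}$ be its successive images under the modified maps. A scaling multiplies distances by at most $\max(1,\theta)$. A modified flow multiplies the distance to the itinerary by at most $C$ and adds at most $Ck^{-2}$. By induction, $B_i$ lies within distance $C\cost(w)\,r\le C\eta$ of $z_i$. Since $b\eta\to0$, it follows for large $k$ that
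\begin{equation}\label{eq:flat}
|H-H(z_i)|\le1/b\quad\text{on }B_i .
\end{equation}

Consider $M_i:=\bigl(\mu(B_i)e^{bH(z_i)}\bigr)^{1/2}$. If $z_{i+1}=S_\theta z_i$, then \eqref{eq:scale} and \eqref{eq:flat} give
\[
M_i\le e\,\theta^{-N/2}M_{i+1}.
\]
If $z_{i+1}=\Phi_\tau z_i$, then $H(z_{i+1})=H(z_i)\le H(z)+d+\eps$, and Lemma~\ref{lem:inv} gives
\[
M_i\le M_{i+1}+4\sqrt G\,e^{b(H(z)+d+\eps)/2}.
\]
Finally, $M_{2n+1}\le e^{b\eps/2}$. Chaining these estimates, and using $n\le\Lambda$ and $H(z)\ge2\eps$, we obtain
\[
\mu(B_0)\le C\eta^{-N\Lambda}\bigl(e^{-\eps b}+e^{(d+\eps)b}G\bigr).
\]
The bounded set $\mathcal G_k$ is covered by $Cr^{-2N}$ such balls, and $r^{-2N}\eta^{-N\Lambda}\le\eta^{-3N(\Lambda+1)}=e^{\eps b/2}$.
\end{proof}

\begin{theorem}[Convergence of the energy]\label{thm:abstract}
If H1--H3 hold and \eqref{eq:cool} holds for some $c>d$, then $\E\,H(Z_k)\to0$.
\end{theorem}
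\begin{proof}
Apply \eqref{eq:gibbs} with $\phi=a\kappa b_k\mathbf 1_{\mathcal B_k}-H$. By H3(a), $\int e^\phi\le\Lambda+\int e^{-H}$. As $e_k$ is bounded,
\begin{equation}\label{eq:bad}
0\le a\kappa b_k\,\mu_k(\mathcal B_k)\le\Ent(p_k)+C=F_k-b_ke_k+C .
\end{equation}
We also have
\[
e_k\le2\eps+E_0\,\mu_k(\mathcal G_k)+E_0\,\mu_k(\mathcal B_k)+\int_{\{H>E_0\}}H\,d\mu_k .
\]
With $A:=E_0/(a\kappa)$, Lemmas~\ref{lem:tail} and~\ref{lem:good} and \eqref{eq:bad} yield, for large $k$,
\[
e_k\le3\eps+A\Bigl(\frac{F_k}{b_k}-e_k\Bigr)+Ce^{(d+2\eps)b_k}G_k .
\]
We solve for $e_k$. With $\vartheta:=A/(1+A)<1$ and $Y_k:=F_k-3\eps b_k$, the result is
\[
e_k-3\eps\le\vartheta\,\frac{Y_k}{b_k}+Ce^{(d+2\eps)b_k}G_k .
\]
Insert this into \eqref{eq:free}. By \eqref{eq:cool}, $(b_{k+1}-b_k)e^{(d+2\eps)b_k}\to0$, so the total coefficient of $G_k$ is eventually negative. Therefore
\[
Y_{k+1}\le\Bigl(1+\vartheta\,\frac{b_{k+1}-b_k}{b_k}\Bigr)Y_k+Nk^{-2}.
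\]
For $y_k:=\max(Y_k,0)/b_k$ this implies
\[
y_{k+1}\le\Bigl(1-(1-\vartheta)\frac{b_{k+1}-b_k}{b_{k+1}}\Bigr)y_k+Ck^{-2}.
\]
The series $\sum_k(b_{k+1}-b_k)/b_{k+1}$ diverges because $b_k\to\infty$. Hence $y_k\to0$, that is, $\limsup F_k/b_k\le3\eps$. By \eqref{eq:bad}, $e_k\le(F_k+C)/b_k$. Thus $\limsup e_k\le3\eps$, and $\eps$ can be arbitrarily small.
\end{proof}

\begin{remark}
The proof never estimates how fast the chain leaves the bad set, and $A$ may be huge. It uses only that energy and concentration both count towards $F_k$. This gives $\vartheta<1$ for every $A$.
\end{remark}

\section{The algorithm -- annealed iPiano}

\subsection{The optimization problem}\label{sec:problem}

We minimize $h=f+g$ over $\R^N$ under the following assumptions.
\begin{enumerate}
\item[(A1)] The functions $f,g\colon\R^N\to\R$ are real analytic, and $g$ is convex.
\item[(A2)] The gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz continuous.
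\item[(A3)] The sum is \emph{dissipative}: $\scal{\nabla h(x)}{x}\ge m_0\norm x^2-m_1$ for some $m_0,m_1>0$ and all $x$.
\end{enumerate}
By (A3), $h$ grows at least quadratically and its critical points form a compact set.

\begin{definition}[critical depth]
The \emph{critical depth} $d^*$ is the infimum of all $d\ge0$ such that every $x\in\R^N$ is joined to some global minimizer by a path in $\{h\le h(x)+d\}$.
\end{definition}

The critical depth is finite, since outside a large ball $h$ decreases along rays towards the origin.

\subsection{The rule for the step size parameters}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\begin{algorithm}[annealed iPiano]\label{alg}\
\begin{itemize}
\item Initialization: Choose temperatures $T_k>0$. Draw $x^0$ from a bounded density with finite second moment. Draw $x^0-x^{-1}$ independently and uniformly from the unit sphere.
\item Epochs $(k\ge1)$: Draw independently $t_k$, uniform on $[\frac18,\frac14]$, and $\chi_k$, chi distributed with $N$ degrees of freedom. Put $s:=t_k/(2k^2)$. Perform $2k^2$ iterations of \eqref{eq:ipiano} with
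\[
\alpha_n=s^2/L,\qquad\beta_n=1-s^2,
\]
except that the first of them uses
\[
\beta_n=(1-s^2)\,\frac{\chi_k\sqrt{\alpha_nT_k}}{\norm{x^n-x^{n-1}}}.
\]
\end{itemize}
\end{algorithm}
\end{minipage}}
\end{center}

The ordinary steps satisfy the condition $\alpha<2(1-\beta)/L$ of \cite{OCBP}. Setting $T_k=0$ would give the usual restart. Each epoch covers a time of order one of the underlying differential equation, so $k$ plays the role that time has in annealing for diffusions.

In the proofs we assume $\min h=0$ and $L=1$. The latter is achieved by passing to $f(\cdot/\sqrt L)$ and $g(\cdot/\sqrt L)$, which rescales the iterates and changes neither their function values nor $d^*$. In terms of $v^n:=(x^n-x^{n-1})/s$, an ordinary step is the map $\psi_s\colon(x,v)\mapsto(x^+,v^+)$ given by
\begin{equation}\label{eq:step}
v^+=(1-s^2)v-s\bigl(\nabla f(x)+\nabla g(x^+)\bigr),\qquad x^+=x+sv^+ .
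\end{equation}
The first step of an epoch is a reset at $b_k:=1/T_k$ followed by $\psi_s$. The states just after the resets thus form the chain of Subsection~\ref{sec:chain}, where $\Psi_{k,t}$ is the $2k^2$-fold iterate of $\psi_s$ with $s=t/(2k^2)\le\frac18$.

\begin{lemma}\label{lem:epoch}
The map $\psi_s$ is a diffeomorphism with $H\circ\psi_s\le H$. The maps $\Psi_{k,t}$ satisfy H1 and H2.
\end{lemma}
\begin{proof}
The proximal map of $g$ is a diffeomorphism, so $\psi_s$ is well defined and smooth. Its inverse is
\[
x=x^+-sv^+,\qquad v=\frac{v^++s\nabla f(x)+s\nabla g(x^+)}{1-s^2}.
\]
Factoring it through $(x,v^+)$ gives
\[
\det D\psi_s^{-1}=(1-s^2)^{-N}\det\bigl(I+s^2\nabla^2g(x^+)\bigr)\le e^{3Ns^2},
\]
and $2k^2\cdot3Ns^2\le Nk^{-2}$. Moreover, $\psi_s^{\pm1}(z)=z\pm s(v,-\nabla h(x))+O(s^2(1+\norm z))$. The usual Gronwall estimate for one-step methods gives a global error $O(s)$ on bounded sets. This proves H2.

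The energy estimate is that of \cite[Proposition 4.7]{OCBP}. With $\beta=1-s^2$, the Lipschitz continuity of $\nabla f$ and the convexity of $g$ give
\[
h(x^+)\le h(x)+\scal{\beta v-v^+}{v^+}+\tfrac{1-\beta}2\norm{v^+}^2\le h(x)+\tfrac\beta2\norm v^2-\tfrac12\norm{v^+}^2 .
\]

Now let $(x',v')=\Psi_{k,t}(x,v)$ and $\gamma:=\nabla h(x)$, and let $W$ be the largest speed during the epoch. All positions are within $tW$ of $x$. By \eqref{eq:step}, the velocity after $i$ steps differs from $v-is\gamma$ by at most $t(s+2t)W\le\frac5{32}W$. Hence $W\le\frac{32}{27}(\norm v+t\norm\gamma)$ and
\[
\norm{v'}\ge\tfrac{22}{27}t\norm\gamma-\tfrac{32}{27}\norm v\ge\tfrac1{10}\norm\gamma-2\norm v .
\]
Together with $H(x',v')\le H(x,v)$, this gives $h(x')\le h(x)-\frac1{400}\norm\gamma^2+3\norm v^2$. By (A2), $h$ grows at most quadratically, and by (A3), $\norm{\nabla h}$ grows at least linearly. So $\frac1{400}\norm{\nabla h}^2\ge\lambda(h-E_1)$ for suitable $\lambda\in(0,1)$ and $E_1>0$. This proves H1.
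\end{proof}

In particular, the state at the end of each epoch has a density. The denominator in Algorithm~\ref{alg} is therefore almost surely non-zero.

\subsection{Steering with scalar controls}

It remains to prove H3 with $d=d^*$. We use two auxiliary families of maps, the \emph{kicks} and the \emph{drifts},
\[
P_\phi(x,v):=(x,v+\nabla\phi(x)),\qquad Q_t(x,v):=(x+tv,v).
\]

\begin{definition}[non-linear Krylov space]
Let $\mathcal A$ be the smallest linear space of functions that contains $h$ and is closed under $\phi\mapsto\norm{\nabla\phi}^2$. We put $\mathcal K_x:=\{\nabla\phi(x):\phi\in\mathcal A\}$.
\end{definition}

All elements of $\mathcal A$ are analytic. By polarization, $\scal{\nabla\phi}{\nabla\tilde\phi}\in\mathcal A$ whenever $\phi,\tilde\phi\in\mathcal A$. Let $q:=\max_x\dim\mathcal K_x$. Choose $\phi_1,\dots,\phi_q\in\mathcal A$ whose gradients are linearly independent at some point, and let
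\[
D(x):=\det\bigl(\scal{\nabla\phi_i(x)}{\nabla\phi_j(x)}\bigr)_{i,j=1}^q .
\]
Then $D\ge0$ is analytic and not identically zero. Where $D(x)>0$, the vectors $\nabla\phi_i(x)$ form a basis of $\mathcal K_x$. It may happen that $q<N$.

The first lemma shows that words can imitate every kick from $\mathcal A$, at polynomial cost and with almost no kinetic energy.

\begin{lemma}\label{lem:kick}
For every $\phi\in\mathcal A$ and every compact $K\subset\R^N$ there is $C$ with the following property. Let $\delta\in(0,\frac12]$, $x\in K$, $\norm v\le1/\delta$ and $|\rho|\le1/\delta$. Then some word of length at most $C$ and cost at most $\delta^{-C}$ maps $(x,v)$ to within $\delta$ of $P_{\rho\phi}(x,v)$, and each of its flows starts within $\delta$ of $(x,0)$.
\end{lemma}
\begin{proof}
Call a smooth function $\phi$ \emph{realizable} if it has this property for every $K$. It suffices to check small $\delta$, because a word for one tolerance also serves for all larger ones. The realizable functions form a linear space. Indeed, multiples are immediate, and for a sum we concatenate two words with tolerance $\delta^3$, which leaves an error $O(\delta^2)$.

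Let $\phi$ be smooth, $\sigma:=\delta^2$, $\theta:=\delta^{12}$ and $|R|\le2\delta^{-5}$. Put $\tau:=-\theta R$ and consider
\begin{equation}\label{eq:comm}
S_{1/\theta}\circ P_{-\sigma\phi}\circ\Phi_\tau\circ P_{\sigma\phi}\circ S_\theta .
\end{equation}
The flow starts at $(x,u)$ with $u=\theta v+\sigma\nabla\phi(x)=O(\delta^2)$. It ends at $(x+\tau u,\,u-\tau\nabla h(x))+O(\tau^2)$. After the second kick the velocity is
\[
\theta v-\tau\bigl(\nabla h(x)+\sigma^2\nabla^2\phi(x)\nabla\phi(x)\bigr)+O(|\tau|\theta\norm v+\tau^2).
\]
Hence \eqref{eq:comm} maps $(x,v)$ to
\[
\Bigl(x+O(\delta^7),\ v+R\,\nabla\bigl(h+\tfrac{\sigma^2}2\norm{\nabla\phi}^2\bigr)(x)+O(\delta^2)\Bigr).
\]
For $\phi=0$ and $R=\rho$, the map \eqref{eq:comm} is a word, so $h$ is realizable.

Now let $\phi$ be realizable. Take $R=2\rho/\sigma^2$ and follow \eqref{eq:comm} by $P_{-Rh}$. The result is within $O(\delta^2)$ of $P_{\rho\norm{\nabla\phi}^2}(x,v)$. Replace the three kicks, one after the other, by words with tolerance $\delta^{20}$. The remaining maps amplify each error by at most $O(|R|/\theta+1/\theta)=O(\delta^{-17})$, so the total error is still $O(\delta^2)$. All flows start within $O(\delta^2)$ of $(x,0)$. The length is bounded and the cost is at most a power of $1/\delta$. Thus $\norm{\nabla\phi}^2$ is realizable, and therefore so is every element of $\mathcal A$.
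\end{proof}

The next lemma is the main use of analyticity. The space $\mathcal K_x$ depends only on the derivatives of $h$ at $x$. Yet it contains the arrival velocity of every Heavy-ball trajectory that starts from rest, however far away.

\begin{lemma}\label{lem:HJ}
Suppose that a finite composition of drifts $Q_t$ and kicks $P_{th}$, with arbitrary real parameters $t$, maps $(y,0)$ to $(x,v)$. If $D(x)>0$, then $v\in\mathcal K_x$.
\end{lemma}
\begin{proof}
Fix the order of the drifts and kicks and collect their parameters in $\mathbf t\in\R^n$. The image $(X,V)$ of $(y,0)$ is an analytic function of $(y,\mathbf t)\in\R^N\times\R^n$. It suffices to show that the analytic map
\begin{equation}\label{eq:wedge}
(y,\mathbf t)\mapsto V\wedge\nabla\phi_1(X)\wedge\dots\wedge\nabla\phi_q(X)
\end{equation}
vanishes identically. By the identity theorem, we only need to do so near $(y,\mathbf t)=(0,0)$.

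We claim that there $V=\nabla u(X,\mathbf t)$, where the gradient is taken in the first argument, $u(x,\mathbf t)=\sum_\nu u_\nu(x)\mathbf t^\nu$ is analytic near $(0,0)$, and each $u_\nu$ is the restriction of an element of $\mathcal A$. We use induction on $n$, starting with $u=0$. A further kick $P_{th}$ replaces $u$ by $u+th$. For a further drift $Q_t$, the analytic inverse function theorem lets us define $\tilde u$ near the origin by
\[
\tilde u\bigl(x+t\nabla u(x,\mathbf t),\mathbf t,t\bigr):=u(x,\mathbf t)+\tfrac t2\norm{\nabla u(x,\mathbf t)}^2 .
\]
Differentiating in $x$ gives $\nabla\tilde u(x+t\nabla u,\mathbf t,t)=\nabla u(x,\mathbf t)$, so $\tilde u$ represents the new velocity. Differentiating in $t$ then gives the Hamilton--Jacobi equation
\[
\partial_t\tilde u=-\tfrac12\norm{\nabla\tilde u}^2,\qquad\tilde u|_{t=0}=u .
\]
It expresses each Taylor coefficient of order $j+1$ in $t$ as a finite linear combination of inner products of gradients of coefficients of order at most $j$. So all coefficients lie in $\mathcal A$, which proves the claim.

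Near the origin we thus have $V=\sum_\nu\nabla u_\nu(X)\mathbf t^\nu\in\mathcal K_X$. Since $\dim\mathcal K_X\le q$, the map \eqref{eq:wedge} vanishes there.
\end{proof}

\begin{remark}
For $h(x)=\frac12\scal{Ax}x$ with $A$ positive definite, $\mathcal K_x$ is the Krylov space spanned by $Ax,A^2x,\dots$. The conjugate gradient method, which is a Heavy-ball method, terminates because $x+\mathcal K_x$ contains the minimizer. Lemmas~\ref{lem:HJ} and~\ref{lem:path} are a non-convex counterpart of this fact.
\end{remark}

We now construct an almost lowest path to a minimizer that, read backwards, is such a trajectory.

\begin{lemma}\label{lem:path}
For all $E_0,\eps>0$ there are $n$ and $C$ with the following property. For every $x$ with $h(x)\le E_0$ there are points $x=x_0,\dots,x_n$ and numbers $|\rho_i|\le C$ such that, with $v_i:=x_i-x_{i-1}$ and $v_{n+1}:=0$,
\begin{enumerate}
\item[(a)] $v_{i+1}=v_i+\rho_i\nabla h(x_i)$ for $i=1,\dots,n$;
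\item[(b)] $H(x_{i-1}+tv_i,v_i)\le h(x)+d^*+\eps/2$ for $i=1,\dots,n$ and $t\in[0,1]$;
\item[(c)] $h(x_n)\le\eps/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $E(x):=h(x)+d^*+\eps/4$. Each $x$ is joined to a global minimizer by a polygon in the open set $\{h<E(x)\}$. After adding a short segment, the same polygon serves for all points near $x$. By compactness, the lengths can be bounded by one number $\ell$ on $\{h\le E_0\}$.

Fix $x_0=x$ and $\Gamma>0$, and let $x_1,\dots,x_n$ minimize the coercive $C^1$ function
\[
\frac n2\sum_{i=1}^n\norm{x_i-x_{i-1}}^2+\Gamma\sum_{i=1}^n\bigl(h(x_i)-E(x)\bigr)_+^2+\Gamma h(x_n).
\]
Points equally spaced along the polygon show that the minimum is at most $\ell^2/2$. Consequently
\[
\norm{x_i-x}\le\ell,\qquad\norm{v_i}\le\frac\ell{\sqrt n},\qquad h(x_i)\le E(x)+\frac\ell{\sqrt{2\Gamma}},\qquad h(x_n)\le\frac{\ell^2}{2\Gamma}.
\]
For large $n$ and $\Gamma$, chosen independently of $x$, this gives (b) and (c). The optimality condition for $x_i$ is (a), with $\rho_i=\frac{2\Gamma}n(h(x_i)-E(x))_+$ and an additional summand $\Gamma/n$ if $i=n$.
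\end{proof}

\begin{proposition}\label{prop:steer}
Under (A1)--(A3), Condition H3 holds with $d=d^*$.
\end{proposition}
\begin{proof}
(a) By the Weierstrass preparation theorem, near any point and in suitable linear coordinates, $D$ is a non-vanishing function times a monic polynomial in the last coordinate. If a monic polynomial of degree $j\ge1$ has modulus below $C\eta$, its argument is within $(C\eta)^{1/j}$ of one of its $j$ complex roots. Fubini's theorem and compactness give H3(a).

(b) Let $z=(x,v)$ with $H(z)\le E_0$ and $D(x)\ge\eta$, and take the points from Lemma~\ref{lem:path}. The composition
\begin{equation}\label{eq:ref}
P_{\rho_nh}\circ Q_1\circ\dots\circ P_{\rho_1h}\circ Q_1
\end{equation}
maps $(x,v_1)$ to $(x_n,0)$. Its inverse is again a composition of drifts and kicks, so $v_1\in\mathcal K_x$ by Lemma~\ref{lem:HJ}. Cramer's rule gives
\begin{equation}\label{eq:aim}
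v_1=\sum_{j=1}^qc_j\nabla\phi_j(x),\qquad|c_j|\le C/\eta .
\end{equation}

\emph{Following the path.} Write each $Q_1$ in \eqref{eq:ref} as the $M$-th power of $Q_{1/M}$, and replace $Q_{1/M}$ by $P_{h/M}\circ\Phi_{1/M}$. These two maps differ by $O(M^{-2})$ on bounded sets, and $Q_{1/M}$ has Lipschitz constant at most $1+1/M$. So all intermediate states change by $O(1/M)$, uniformly in $x$. Fix $M\ge16$ so large that $h$ and $H$ change by at most $\eps/4$ at these states.

We now have a fixed number of maps with bounded Lipschitz constants. Start within distance $\omega$ of $(x,v_1)$, and replace the kicks successively by words from Lemma~\ref{lem:kick} with tolerance $\omega$. All states then move by $O(\omega)$. The flows inside these words start within $O(\omega)$ of the corresponding positions with zero velocity. By Lemma~\ref{lem:path}(b) and (c), we can fix $\omega>0$, independently of $z$ and $\eta$, such that all flows have energy at most $h(x)+d^*+\eps$ and the final energy is at most $\eps$. The resulting word has bounded length and cost.

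\emph{Aiming.} It remains to bring $z$ within $\omega$ of $(x,v_1)$. Let $\delta:=\omega\eta/C'$ with a large constant $C'$. Apply $S_\delta$, and then the words from Lemma~\ref{lem:kick} for $P_{c_1\phi_1},\dots,P_{c_q\phi_q}$ with tolerance $\delta$. The coefficients and the speeds between these words are at most $C/\eta\le1/\delta$, so the lemma applies. The position moves by at most $q\delta$. By \eqref{eq:aim}, the final state is within $C\delta/\eta\le\omega$ of $(x,v_1)$. All flows start within $(q+1)\delta$ of $(x,0)$, so their energy is at most $h(x)+\eps$ if $C'$ is large. The length is bounded and the cost is at most $C\eta^{-C}$.

Concatenate the two words. Every state of the itinerary other than the first and the last is the start or the end of a flow. Since flows preserve $H$, this proves H3(b).
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Convergence to the global minimum]\label{thm:main}
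Let (A1)--(A3) hold, and let $(x^n)$ be generated by Algorithm~\ref{alg}. If $b_k=1/T_k$ satisfies \eqref{eq:cool} for some $c>d^*$, then
\[
\lim_{n\to\infty}\E\,h(x^n)=\min h ,
\]
and the distance from $x^n$ to the set of global minimizers tends to zero in probability. This applies to $T_k=c/\log(k+1)$ with $c>d^*$. It also applies to $T_k=1/\sqrt{\log(k+1)}$, whatever the value of $d^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:epoch}, Proposition~\ref{prop:steer} and Theorem~\ref{thm:abstract}, $\E\,H(Z_k)\to0$. Every iterate of epoch $k$ satisfies $0\le h(x^n)\le H(Z_k)$, and the epochs have deterministic lengths. This gives the first claim. The second follows from Markov's inequality and the coercivity of $h$. Both schedules satisfy $b_{k+1}-b_k=O(1/k)$ and $e^{cb_k}=O(k)$, the second one for every $c$.
\end{proof}

The annealing can be stopped and followed by the original algorithm.

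\begin{corollary}\label{cor:finish}
In the setting of Theorem~\ref{thm:main}, start iPiano from rest at $x^n$ with constant parameters $\beta\in[0,1)$ and $0<\alpha<2(1-\beta)/L$. The probability that this run converges to a global minimizer tends to one as $n\to\infty$.
\end{corollary}
\begin{proof}
Analytic functions satisfy the {\L}ojasiewicz inequality \cite{Loj}. By \cite[Proposition 4.7 and Theorem 4.9]{OCBP}, the run therefore converges to a critical point with value at most $h(x^n)$. The same inequality shows that $h$ is locally constant on its compact critical set, so it has finitely many critical values. By Theorem~\ref{thm:main}, with probability tending to one, $\min h$ is the only one of them that does not exceed $h(x^n)$.
\end{proof}

\subsection{Sharpness of the cooling rate}

\begin{theorem}\label{thm:sharp}
Let (A1)--(A3) hold, let the density of $x^0$ be positive almost everywhere, and let $T_k=c/\log(k+1)$ with $0<c<d^*$. Then $\liminf_nh(x^n)>\min h$ with positive probability.
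\end{theorem}
\begin{proof}
Choose $\eps>0$ with $d:=c+3\eps<d^*$. There is a point $\bar x$ whose connected component $W$ in $\{h<h(\bar x)+d\}$ contains no global minimizer. Since $W$ is bounded and $h=h(\bar x)+d$ on its boundary, $\inf_Wh>0$. Put $E:=h(\bar x)+\eps$ and
\[
U_0:=\{(x,v):x\in W,\ H<E\},\qquad U:=\{(x,v):x\in W,\ H<E+c+\eps\}.
\]
If $Z_k\in U$, the iterates of epoch $k$ satisfy $h\le h(\bar x)+d-\eps$, and consecutive ones are $O(k^{-2})$ apart. For large $k$ they therefore stay in $W$. So it suffices to show, for some large $k_0$, that $Z_k\in U$ for all $k\ge k_0$ with positive probability.

Diffeomorphisms and resets preserve almost everywhere positivity of densities, so $p_{k_0}>0$ almost everywhere. Choose $\iota>0$ such that $p_{k_0}\ge\iota$ on a subset of $U_0$ with at least half of its volume. Let $\nu_{k_0}$ be $\iota$ times the indicator function of this subset. Put
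\[
w_k:=e^{-b_k(H-E)},\qquad M_k:=\iota\exp\Bigl(N\sum_{k_0\le j<k}j^{-2}\Bigr)\le e^{2N}\iota .
\]
Then $\nu_{k_0}\le M_{k_0}w_{k_0}$. Given a density $\nu_k\le M_kw_k$ supported in $U$, we construct $\nu_{k+1}$ in four steps.
\begin{enumerate}
\item Transport $\nu_k$ by $\Psi_{k,t}$ and average over $t$. By H2 and $H\circ\Psi_{k,t}\le H$, the result is at most $M_{k+1}w_k$.
\item Discard the part above $M_{k+1}w_{k+1}$. Its mass is at most $C\iota\int_{\{H>E\}}(w_k-w_{k+1})$.
\item Apply the reset at $b_{k+1}$. It preserves the bound $M_{k+1}w_{k+1}$.
\item Discard the part in $\{H\ge E+c+\eps\}$. Its mass is at most $C\iota e^{-(c+\eps)b_{k+1}}\le C\iota k^{-1-\eps/c}$.
\end{enumerate}
By induction, $\nu_k$ is supported in $U$, and its mass is a lower bound for the probability that $Z_{k_0},\dots,Z_k\in U$. The initial mass is at least $\iota\vol(U_0)/2$. The total discarded mass is at most
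\[
C\iota\Bigl(\int_{\{H>E\}}w_{k_0}+\sum_{k\ge k_0}k^{-1-\eps/c}\Bigr),
\]
where $C$ does not depend on $k_0$. The bracket tends to zero as $k_0\to\infty$. For large $k_0$, a positive mass therefore survives forever.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Denoising with a Student-t prior}
The model for Gaussian noise in \cite{OCBP} has
\[
f(u)=\sum_i\vartheta_i\sum_p\log\bigl(1+(K_iu)_p^2\bigr),\qquad g(u)=\tfrac\lambda2\norm{u-u^0}^2,
\]
with linear filters $K_i$, weights $\vartheta_i$ and $\lambda>0$. The function $f$ is analytic with bounded gradient and Hessian, so (A1)--(A3) hold. Theorem~\ref{thm:main} and Corollary~\ref{cor:finish} thus apply to every filter bank and every noisy image $u^0$.

\subsection{A problem without ergodicity}
Let $N\ge3$ and $g=0$, and let $f$ be rotationally symmetric and satisfy (A1)--(A3). It may have many spheres of local minimizers. All iterates lie in the plane spanned by $x^0$ and $x^{-1}$. The algorithm never forgets its initial state, and $q=1$. Theorem~\ref{thm:main} applies nonetheless.

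\subsection{Analyticity cannot be replaced by smoothness}
Let $N\ge3$, $g=0$ and $f(x)=\frac12\norm x^2-\zeta(x)$. Here $\zeta$ is a $C^\infty$ function supported in a small closed ball $B$ that does not contain the origin, and it is large enough that $\min f<0$. Then (A2) and (A3) hold. For a standard Gaussian $x^0$, the plane spanned by $x^0$ and $x^{-1}$ is uniformly distributed. It misses $B$ with a probability that tends to one as $B$ shrinks to its center. On such a plane $\nabla f(x)=x$. The iterates therefore remain in it and satisfy $h(x^n)\ge0>\min h$, for \emph{every} choice of $\alpha_n$ and $\beta_n$.

\section{Conclusions}

On dissipative analytic problems with Lipschitz gradients, randomly initialized iPiano becomes a global optimization method through the choice of its two scalar parameters. It has the same cooling threshold as simulated annealing, although it need not explore the whole space. The reason is that, at almost every point, the directions available to an inertial method already include the start of an almost lowest path to a global minimizer.

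Three questions remain open: whether the result extends to polyhedral $g$ such as the $\ell_1$ norm, whether it holds when the algorithm starts from rest, and whether the step size can be kept bounded away from zero.

\begin{thebibliography}{99}\small

\bibitem{AS} A.~Agrachev and A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech., 7 (2005).

\bibitem{AGR} H.~Attouch, X.~Goudou, and P.~Redont, \emph{The heavy ball with friction method, I. The continuous dynamical system}, Commun. Contemp. Math., 2 (2000).

\bibitem{BHT} F.~Baudoin, M.~Hairer, and J.~Teichmann, \emph{Ornstein--Uhlenbeck processes on Lie groups}, J. Funct. Anal., 255 (2008).

\bibitem{BS} N.~Bou-Rabee and J.~M. Sanz-Serna, \emph{Randomized Hamiltonian Monte Carlo}, Ann. Appl. Probab., 27 (2017).

\bibitem{BDP} G.~Bussi, D.~Donadio, and M.~Parrinello, \emph{Canonical sampling through velocity rescaling}, J. Chem. Phys., 126 (2007).

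\bibitem{CHS} T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu, \emph{Diffusion for global optimization in $\R^n$}, SIAM J. Control Optim., 25 (1987).

\bibitem{DN} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103.

\bibitem{GM} S.~B. Gelfand and S.~K. Mitter, \emph{Recursive stochastic algorithms for global optimization in $\R^d$}, SIAM J. Control Optim., 29 (1991).

\bibitem{Griewank} A.~Griewank, \emph{Generalized descent for global optimization}, J. Optim. Theory Appl., 34 (1981).

\bibitem{Hajek} B.~Hajek, \emph{Cooling schedules for optimal annealing}, Math. Oper. Res., 13 (1988).

\bibitem{HZ} C.~He and S.~Zhang, \emph{Heavy-ball method under randomized schedules}, arXiv:2609.09743.

\bibitem{HKS} R.~Holley, S.~Kusuoka, and D.~Stroock, \emph{Asymptotics of the spectral gap with applications to the theory of simulated annealing}, J. Funct. Anal., 83 (1989).

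\bibitem{HS} R.~Holley and D.~Stroock, \emph{Simulated annealing via Sobolev inequalities}, Comm. Math. Phys., 115 (1988).

\bibitem{JM} L.~Journel and P.~Monmarch\'e, \emph{Convergence of the kinetic annealing for general potentials}, Electron. J. Probab., 27 (2022).

\bibitem{LNT} B.~Leimkuhler, E.~Noorizadeh, and F.~Theil, \emph{A gentle stochastic thermostat for molecular dynamics}, J. Stat. Phys., 135 (2009).

\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963.

\bibitem{Miclo} L.~Miclo, \emph{Recuit simul\'e sur $\R^n$. \'Etude de l'\'evolution de l'\'energie libre}, Ann. Inst. H. Poincar\'e Probab. Statist., 28 (1992).

\bibitem{Mon} P.~Monmarch\'e, \emph{Hypocoercivity in metastable settings and kinetic simulated annealing}, Probab. Theory Related Fields, 172 (2018).

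\bibitem{OCBP} P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock, \emph{iPiano: Inertial proximal algorithm for non-convex optimization}, SIAM J. Imaging Sci., 7 (2014); arXiv:1404.4805.

\bibitem{OW} M.~O'Neill and S.~J. Wright, \emph{Behavior of accelerated gradient methods near critical points of nonconvex functions}, Math. Program., 176 (2019); arXiv:1706.07993.

\bibitem{Polyak} B.~T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys., 4 (1964).

\bibitem{SWHB} Y.~Sun, H.~Wang, P.~Hayden, and J.~Blanchet, \emph{Classical and quantum speedups for non-convex optimization via energy conserving descent}, arXiv:2604.13022.

\end{thebibliography}

\end{document}
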